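# Euclidean Random Matrices in the Plane: Exact Tail, Clusters and Instanton

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider hopping between Poisson points in the plane, with zero diagonal and a decaying amplitude that behaves as $\log(b/|x|)$ at short distance. The Yukawa function is the main example. At every fixed density we prove that the number of eigenvalues above $E$ per unit area is asymptotic to $Fe^{-2E}$, and we compute $F$ as an explicit series with one term for each cluster size. The formula also holds in a uniform magnetic field. It yields the law of the extreme eigenvalues, and the integrated density of states of planar point impurities in the limit of weak binding. For the Yukawa function without a field, we prove that the instanton action of the $e^{\psi^2}$ field theory gives the leading exponent of the tail at high density, beyond the mean-field band edge.

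## I. Introduction

Let $X$ be a Poisson process of density $\rho$ in the plane, and let a particle hop between its points with the Hamiltonian

$$H_{xy}=e^{\frac i2 B\,x\times y}\,g(x-y)\quad(x\ne y),\qquad H_{xx}=0. \tag{1.1}$$

The magnetic field $B$ may be zero. Throughout, $g$ is real, even and continuous away from the origin, and for some $b>0$

$$g(x)=\log\frac b{|x|}+o(1)\quad(x\to0),\qquad g(x)=O(|x|^{-3})\quad(x\to\infty). \tag{1.2}$$

We study $N(E)$, the number of eigenvalues above $E$ per unit area, for large $E$.

Such Euclidean random matrices [1] arise in the theory of amorphous solids and of waves scattered by point centers [2]. Zee and Affleck [3] studied their tails for the Yukawa function, which in the plane is $f(x)=-K_0(m|x|)/2\pi$. They called this model I, and related it to model II, an electron among attractive point impurities. The diagonal entry $f(0)$ is infinite. With a cut-off it only shifts the spectrum, and once it is subtracted the cut-off can be removed. What remains is $-H/2\pi$, with

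$$g(x)=K_0(m|x|),\qquad b=2e^{-\gamma}/m,\qquad B=0, \tag{1.3}$$

where $\gamma$ is Euler's constant. Their lower tail is thus our upper tail.

Ref. [3] estimates the tail by an instanton of a replica field theory with interaction $e^{\psi^2}$. The estimate agreed with a heuristic count of clusters in one dimension only. The authors suspected ultraviolet divergences and left the question open. They did not compute the prefactor.

Rigorous work has treated other questions. Bordenave [4] studied the limiting spectral measure and spectral radius of Euclidean random matrices. Logarithmic tail asymptotics are known for attractive Poisson potentials [5,6] and for planar white noise [7,8]. Point impurities on a line go back to Frisch and Lloyd [9]. The closest result is that of Kaminaga, Mine and Nakano [10], who found the tail for point impurities in three dimensions, where close pairs dominate. A recent replica calculation [11] concerns the typical largest eigenvalue.

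The plane is the marginal case. A cluster of $k$ points and diameter $r$ has probability of order $r^{2(k-1)}$, and produces an eigenvalue near $(k-1)\log(1/r)$. So clusters of *every* size reach the level $E$ at the same cost $e^{-2E}$. We prove that nested clusters add nothing further and that the sum over sizes can be carried out. At fixed $\rho$ the result is

$$N(E)\sim \rho\,e^{-2E}\sum_{k=2}^\infty\frac{(\pi b^2\rho)^{k-1}}{k!\,(k-1)!}\left[\frac{\Gamma(1/k)}{\Gamma(1-1/k)}\right]^k\qquad(E\to\infty). \tag{1.4}$$

The density need not be small.

Section II states the results, and Sec. III translates them to model II. Section IV proves the main estimate, a form of the critical Moser–Trudinger inequality for random points. Section V derives (1.4) and the law of the extreme eigenvalues. Section VI shows that for (1.3) the instanton action gives the correct exponent when $\rho$ and $E$ grow together beyond the band edge. We do not obtain the prefactor in that joint limit. Section VII treats the two magnetic models of Ref. [3].

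## II. Formulation and Results

We write $\langle\cdot\rangle$ for the average and $\lambda(A)$ for the largest eigenvalue of a Hermitian matrix $A$. Constants $C$ may change from line to line. We use four standard facts.

**(a)** Suppose $|A_{il}|\le A'_{il}$ with $A'$ symmetric. Then $\|A\|\le\lambda(A')$, and $A$ is bounded above by the diagonal matrix of row sums of $A'$.

**(b)** The function $\operatorname{tr}A_+=\max_{0\le\Pi\le1}\operatorname{tr}A\Pi$ is convex and increasing. It is at least the sum of its values on disjoint diagonal blocks of $A$.

**(c)** For a set $S$ of at least two indices, let $u_S$ be its normalized indicator vector. Let $J_S$ have entry 1 at each pair of distinct indices in $S$, and 0 elsewhere. Then $|S|-1$ is a simple eigenvalue of $J_S$ with eigenvector $u_S$, and the other eigenvalues are at most 0.

**(d)** $\langle\exp\sum_{y\in X}h(y)\rangle=\exp\rho\int(e^h-1)$ for $h\ge0$.

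Let $H_L$ be the restriction of $H$ to the points in $\Lambda_L=[0,L]^2$. For $E>0$ put

$$T_L(E)=L^{-2}\big\langle\operatorname{tr}(H_L-E)_+\big\rangle\le\rho^2\!\int|g| .$$

A translation of all the points conjugates $H$ by a diagonal unitary matrix. So (b) gives $L^2T_L\ge\lfloor L/R\rfloor^2R^2T_R$, and therefore

$$T(E):=\lim_{L\to\infty}T_L(E)=\sup_RT_R(E). \tag{2.1}$$

We define $N(E)$ as minus the right derivative of the convex function $T$. Except for at most countably many $E$, it is the limit of $L^{-2}$ times the mean number of eigenvalues of $H_L$ above $E$. At the exceptional values the upper and lower limits lie between $N(E)$ and $N(E-0)$, so they obey the same asymptotics.

Put $\chi(x)=\Gamma(x)/\Gamma(1-x)$ and

$$c_k=\frac{\rho\,(\pi b^2\rho)^{k-1}}{k!\,(k-1)!}\,\chi(1/k)^k,\qquad F=\sum_{k\ge2}c_k . \tag{2.2}$$

The series converges for all $\rho$, since $\chi(1/k)^k\sim e^{-2\gamma}k^k$.

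**Theorem 1.** *Assume (1.2), and fix $B$ and $\rho_0<\infty$. As $E\to\infty$,*

$$N(E)=(1+o(1))\,Fe^{-2E},$$

*uniformly for $0<\rho\le\rho_0$.*

The individual terms of the series describe the eigenvectors.

**Theorem 2.** *Assume (1.2), fix $B$ and $\rho$, and put $E_L=\frac12\log(FL^2)$. Let $L\to\infty$ through the integers.*

*(i) For each $n$, the $n$ largest eigenvalues of $H_L-E_L$ converge jointly in law to the $n$ largest points of a Poisson process of intensity $2e^{-2t}dt$.*

*(ii) Let $v$ be the normalized top eigenvector of $H_L$. There is a random set $S$ of points such that $\operatorname{diam}S$ and $\|\,|v|-u_S\|$ tend to zero in probability, and $\mathbb P(|S|=k)\to c_k/F$ for every $k\ge2$.*

For the Yukawa function, the dimensionless parameters of Ref. [3] are $\nu=\rho/m^2$ and $\Omega=E/2\pi\nu$. The mean-field band ends at $\Omega=1$. Up to a constant, the action of Ref. [3] is $\nu\mathcal S_\Omega$, where

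$$\mathcal S_\Omega(\varphi)=\int\Big[\Omega\big(|\nabla\varphi|^2+\varphi^2\big)-\big(e^{\varphi^2}-1\big)\Big]d^2x .$$

By the instanton action we mean the height $\nu I(\Omega)$ of the barrier around $\varphi=0$:

$$I(\Omega)=\inf_{0\ne\varphi\in H^1(\mathbb R^2)}\ \sup_{t\ge0}\ \mathcal S_\Omega(t\varphi). \tag{2.3}$$

We do not need the infimum to be attained.

**Theorem 3.** *Assume (1.3). On $(1,\infty)$ the function $I$ is positive and continuous, and $4\pi\Omega-C\le I(\Omega)\le4\pi\Omega$. For any $\nu_0>0$ and $\Omega_0>1$,*

$$\log\big[N(E)/m^2\big]=-(1+o(1))\,\nu I(\Omega)\qquad(E\to\infty),$$

*uniformly for $\nu\ge\nu_0$ and $\Omega\ge\Omega_0$.*

The proofs take place in a box of fixed size. Equation (2.1) gives a lower bound for $T$ in terms of such a box. An upper bound comes from averaging over the position of a grid, a device familiar from Ref. [12]. For $R\ge1$ let

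$$w(x)=|g(x)|\min(1,2|x|/R),\qquad w(0)=0,\qquad W(x)=\sum_{y\in X}w(x-y).$$

The function $w$ is continuous. As $R\to\infty$ it tends to zero both uniformly and in $L^1$. We regard $W$ as a diagonal matrix.

**Lemma 1.** $T(E)\le R^{-2}\langle\operatorname{tr}(H_R+W-E)_+\rangle$.

*Proof.* Take a square grid of mesh $R$ with a uniformly random shift, and delete from $H_L$ the entries joining different cells. The entry $xy$ is deleted with probability at most $\min(1,2|x-y|/R)$. By (a), $H_L$ is therefore at most $W$ plus the average over shifts of the block matrix. Apply (b), and enlarge the cells cut by $\partial\Lambda_L$ to full cells. There are at most $(L/R+2)^2$ cells, and each contributes $\langle\operatorname{tr}(H_R+W-E)_+\rangle$ on average. Divide by $L^2$ and let $L\to\infty$. ∎

## III. Consequences for Model II

Consider $-\nabla^2$ in the plane with a point interaction at each point of $X\cap\Lambda_L$. Suppose that a single impurity binds a state at energy $-E_b$. Let $\mathcal N(-m^2)$ be the mean number of eigenvalues below $-m^2$, divided by $L^2$, as $L\to\infty$. At exceptional energies either the upper or the lower limit may be used.

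By Krein's formula [13, Sec. II.4], the multiplicity of $-m^2$ as an eigenvalue is the dimension of the kernel of

$$\tfrac12\log(m^2/E_b)-H_L,$$

with $H_L$ built from (1.3). This matrix is positive for large $m$. It is strictly increasing in $m^2$, since its derivative is a positive multiple of the Gram matrix of the functions $K_0(m|\cdot-x|)$. Hence the number of bound states below $-m^2$ equals the number of eigenvalues of $H_L$ above $E=\frac12\log(m^2/E_b)$. Measuring lengths in units of $1/m$ and applying Theorem 1, we obtain the following.

**Corollary.** *If $m^2/E_b\to\infty$ while $\rho/m^2$ stays bounded, then*

$$\mathcal N(-m^2)\sim\frac{\rho E_b}{m^2}\sum_{k\ge2}\frac{\chi(1/k)^k}{k!\,(k-1)!}\left(\frac{4\pi e^{-2\gamma}\rho}{m^2}\right)^{k-1}. \tag{3.1}$$

At fixed $\rho$ and $E_b$ this gives $\mathcal N(-m^2)\sim2\pi e^{-2\gamma}\rho^2E_b\,m^{-4}$ as $m\to\infty$, the planar counterpart of Ref. [10]. In the weak-binding limit $E_b\to0$ all the terms contribute. Equation (3.1) then gives the integrated density of states, to first order in $E_b$, at every negative energy and every density.

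## IV. An Inequality of Moser–Trudinger Type

The Moser–Trudinger inequality [14,15] says that $\int(e^{4\pi\psi^2}-1)$ is bounded on the unit ball of $H^1(\mathbb R^2)$. For a fixed $\psi$ in this ball and $k$ random points in a square, it implies

$$\mathbb P\Big(2\pi\sum\psi(x_i)^2>E\Big)\le C^ke^{-2E}.$$

Formally, the top eigenvalue of the Yukawa matrix is the supremum of $2\pi\sum\psi(x_i)^2$ over the ball. We show that once the infinite diagonal is removed, the same bound holds for the eigenvalue. The proof does not use the classical inequality.

**Proposition.** *Let $k\ge2$ points be independent and uniform in a square of side $R\ge1$, and let $H$ be their matrix (1.1). There is a constant $C$, depending only on $g$, such that*

$$\mathbb P(\|H\|>E)\le C^ke^{-2E}\qquad\text{for all real }E. \tag{4.1}$$

*Proof.* We have $|g(x)|\le\log_+(R/|x|)+C$. Adding a constant to every entry changes the norm by at most $Ck$. By (a) and scaling, we may therefore take $R=1$, $B=0$ and $g=\log_+(1/|x|)$.

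*Step 1: reduction to a hierarchical matrix.* For $i\ne l$, let $D_{il}$ be the number of integers $t\ge1$ for which $x_i$ and $x_l$ lie in the same dyadic square of side $2^{-t}$. Put $D_{ii}=0$ and $h=\log4$. We will prove

$$\mathbb P\big(h\lambda(D)>s\big)\le C^ke^{-s}\qquad(s\in\mathbb R). \tag{4.2}$$

To see that this suffices, shift all the points by a common uniform vector modulo 1, and denote the average over the shift by a bar. If $r=|x_i-x_l|<1$ and $n=\lfloor\log_2(1/r)\rfloor$, then

$$\overline{D_{il}}\ge\sum_{t=1}^n(1-2^{t+1}r)\ge\log_2(1/r)-5 .$$

By (a) and the convexity of $\lambda$, it follows that $\|H\|\le\frac h2\overline{\lambda(D)}+4k$. For each shift the points are again independent and uniform. Jensen's inequality and (4.2) give

$$\mathbb P(\|H\|>E)\le\big\langle(\|H\|-E+1)_+\big\rangle\le\big\langle(\tfrac h2\lambda(D)+4k-E+1)_+\big\rangle\le C^ke^{-2E}.$$

*Step 2: reduction to one branch.* Fix an index $p$. Call a dyadic square a *side square* if it does not contain $x_p$ but its parent does. Each other point $x_i$ lies in exactly one side square $q_i$. Put $d_i=D_{ip}$ for $i\neq p$, and $d_p=\infty$. For $i\ne l$,

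$$D_{il}=\min(d_i,d_l)+(D_{il}-d_i)\,\mathbf 1[q_i=q_l], \tag{4.3}$$

where the last term is absent if $i$ or $l$ equals $p$.

Let $Y_p$ be $h$ times the top eigenvalue of the first term, taken with zero diagonal. The second term has one block for each occupied side square $q$. Let $\sigma_q$ be the largest row sum of that block, and put $Z_p=\frac h2\sum_q\sigma_q$. We claim that

$$h\lambda(D)\le\max_p\,(Y_p+Z_p). \tag{4.4}$$

Let $v$ be a real unit top eigenvector of $D$, and give each square $q$ the weight $\sum_{x_i\in q}v_i^2$. Starting from the unit square, pass repeatedly to a child of largest weight. The chosen squares all contain some point $x_p$. The side squares of this $p$ are the children not chosen, so each has weight at most $\frac12$. The block of $q$ therefore contributes at most $\sigma_q/2$ to $v^TDv$. This proves (4.4).

Now fix $p$, and condition on $x_p$ and all the $q_i$. This determines $Y_p$ and leaves the points independent and uniform in their side squares. Given also $x_i$, the numbers $D_{il}-d_i$ for the other points of $q_i$ are independent. Each equals $1+n$ with probability $\frac34 4^{-n}$, $n\ge0$, and

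$$\sum_{n\ge0}\tfrac34\,4^{-n}\,4^{3(1+n)/4}<8 .$$

If $q$ contains $n_q$ points, the conditional mean of $4^{3\sigma_q/4}$ is thus at most $n_q8^{n_q-1}\le16^{n_q}$. So the conditional mean of $e^{3Z_p/2}$ is at most $16^k$, and

$$\mathbb P(Y_p+Z_p>s)\le16^k\big\langle\min(1,e^{-3(s-Y_p)/2})\big\rangle=16^k\,\mathbb P(Y_p+\zeta>s).$$

Here $\zeta$ is an independent exponential variable of rate $3/2$. Since $\langle e^\zeta\rangle=3$, (4.2) will follow from

$$\mathbb P(Y_p>s)\le(8e)^ke^{-s}\qquad(s\in\mathbb R). \tag{4.5}$$

*Step 3: one branch.* The $d_i$ with $i\ne p$ are independent, and $\mathbb P(d_i\ge n)=4^{-n}$. We can therefore write $d_i=\lfloor t_i/h\rfloor$, with $t_i$ independent standard exponentials. Replacing $hd_i$ by $t_i$ only increases $Y_p$.

Relabel so that $\infty=t_1>t_2>\dots>t_k>t_{k+1}=0$. By Rényi's representation of exponential order statistics, the variables

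$$\xi_j=(j-1)(t_j-t_{j+1}),\qquad 2\le j\le k,$$

are independent standard exponentials. Write $J_j$ and $u_j$ for the matrix and vector in (c) with $S=\{1,\dots,j\}$. The matrix with off-diagonal entries $\min(t_i,t_l)$ is

$$\sum_{j=2}^k\frac{\xi_j}{j-1}J_j\le\sum_{j=2}^k\xi_j\,u_ju_j^T .$$

For a unit vector $v$ put $a_j=(u_j\cdot v)^2$, and let $a_n$ be the largest of these numbers. Then $2a_j\le a_j+a_n\le1+u_j\cdot u_n$. Since $u_j\cdot u_n=\sqrt{\min(j,n)/\max(j,n)}$, we get $a_j\le1-|j-n|/4k$. Hence

$$Y_p\le\max_n\Big[\xi_n+\sum_{j\ne n}\Big(1-\frac{|j-n|}{4k}\Big)\xi_j\Big].$$

For each $n$, integrate first over $\xi_n$ and then over the other variables. This gives

$$\mathbb P(Y_p>s)\le e^{-s}\sum_{n=2}^k\frac{(4k)^{k-2}}{(n-2)!\,(k-n)!}=e^{-s}\,\frac{(8k)^{k-2}}{(k-2)!}\le(8e)^ke^{-s},$$

which is (4.5). ∎

## V. Cluster Analysis

For a set $S$ of points let $\Delta_S=\prod_{i<l}|x_i-x_l|$, the product being over pairs in $S$. The shape of a cluster of $j\ge2$ points enters through

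$$V_j=\operatorname{vol}\big\{(x_2,\dots,x_j):\ \Delta_{\{1,\dots,j\}}<1\big\},\qquad x_1=0 .$$

**Lemma 2.** $V_j=\pi^{j-1}\chi(1/j)^j/(j-1)!$. *Equivalently,* $c_j=\rho^jb^{2j-2}V_j/j!$.

*Proof.* The case $j=2$ is clear. For $j\geq3$ put $n=j-2$, use complex coordinates, and write $x_{i+2}=x_2z_i$. Integration over $x_2$ gives

$$V_j=\frac\pi{j-1}\int_{\mathbb C^n}\prod_i|z_i(1-z_i)|^{2\alpha-2}\prod_{i<l}|z_i-z_l|^{4\sigma}\,d^{2n}z,\qquad\alpha=1-\frac2j,\quad\sigma=-\frac1j .$$

This is the complex Selberg integral of Dotsenko and Fateev, evaluated rigorously by Aomoto [16]. (Integrals of this kind also occur in Berman's work on Kähler–Einstein metrics [17].) Suppose that $-1/n<\sigma<0$, $\alpha+(n-1)\sigma>0$ and $2\alpha+(n-1)\sigma<1$. Then the integral equals

$$n!\,\pi^n\prod_{i=0}^{n-1}\frac{\chi((i+1)\sigma)}{\chi(\sigma)}\,\chi(\alpha+i\sigma)^2\,\chi\big(1-2\alpha-(n-1+i)\sigma\big).$$

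The conditions hold here, since $\alpha+(n-1)\sigma=1/j$ and $2\alpha+(n-1)\sigma=1-1/j$.

We have $\chi(x)\chi(1-x)=1$, which implies $\prod_{i=1}^{j-1}\chi(i/j)=1$, and also $\chi(x)\chi(-x)=-x^{-2}$. The product therefore becomes

$$\prod_{i=1}^{j-2}\frac{\chi(-i/j)\,\chi(i/j)}{\chi(-1/j)}\ \prod_{i=2}^{j-1}\chi(i/j)^{-2}=\frac{\chi(1/j)^{j-2}}{(j-2)!^2}\,\chi(1/j)^2 .$$

Multiplying by $(j-2)!\,\pi^{j-1}/(j-1)$ proves the lemma. ∎

We next fix the number of points. To accommodate Lemma 1 we allow a diagonal perturbation.

**Lemma 3.** *Fix $k\ge2$ and $\Lambda=\Lambda_R$. Let $\phi$ and $w$ be continuous real functions with $w(0)=0$. For $(x_1,\dots,x_k)\in\Lambda^k$, let $U$ be diagonal with entries $\phi(x_i)+\sum_lw(x_i-x_l)$. Then*

$$\lim_{E\to\infty}e^{2E}\operatorname{vol}\{\lambda(H+U)>E\}=\sum_{j=2}^k\binom kjb^{2j-2}V_j\int_\Lambda e^{2\phi(x)}\Big[\int_\Lambda e^{2w(x-y)}dy\Big]^{k-j}dx . \tag{5.1}$$

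*The configurations with two eigenvalues above $E$ have volume $o(e^{-2E})$.*

*Proof.* Constants may now depend on $k,R,\phi,w$ and $B$. For an index set $S$ with $|S|\ge2$ and for $\kappa>1$, let $\mathcal G_{S,\kappa}$ be the set of configurations with the following two properties:

- any two distances within $S$ have ratio at most $\kappa$;
- every pair not contained in $S$ is at distance at least $1/\kappa$.

*Step 1: other configurations are negligible.* Let $r_1\le\dots\le r_{k-1}$ be the edge lengths of the minimal spanning tree. Put $r_k=2R$ and $\xi_n=n\log(r_{n+1}/r_n)\ge0$. There are finitely many labelled trees with ordered edges. For each of them, take the edge vectors and one point as coordinates. The volume is then dominated by the measure

$$C\prod_nr_n\,dr_n=C'\,e^{-2\sum\xi_n}\prod_nd\xi_n . \tag{5.2}$$

Let $A_n$ be the sum of $J_S$ over the nontrivial components $S$ of the forest formed by the first $n$ edges. Two points that are first connected at stage $n$ are at distance at least $r_n$. Hence, entry by entry,

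$$|H_{il}|\le C+\sum_n\frac{\xi_n}n(A_n)_{il}.$$

Call $n$ *simple* if the first $n$ edges form a single component $S$, which then has $n+1$ points. In particular $n=1$ is simple. By (c), every real unit vector $v$ satisfies $v^TA_nv\le n$. Equality requires that $n$ be simple and $v=\pm u_S$, so it cannot hold for two values of $n$.

By compactness there is $\theta\in(0,1)$, depending only on $k$, such that $v^TA_nv>\theta n$ holds for at most one $n$, and only for a simple one. So for some simple $n$,

$$\lambda(H+U)\le C+\xi_n+\theta\Sigma,\qquad\Sigma=\sum_{n'\ne n}\xi_{n'} .$$

By (5.2), the configurations where the right side exceeds $E$ and $\Sigma>\tau$ have volume at most

$$Ce^{-2E}\int_{\Sigma>\tau}e^{-2(1-\theta)\Sigma}\prod_{n'\ne n}d\xi_{n'} .$$

The integral tends to zero as $\tau\to\infty$. If instead $\Sigma\le\tau$, then $r_n\le e^\tau r_1$ and $r_{n+1}\ge e^{-\tau}$. The configuration then lies in $\mathcal G_{S,\kappa}$ with $\kappa=ke^\tau$. Thus

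$$\lim_{\kappa\to\infty}\limsup_{E\to\infty}\ e^{2E}\operatorname{vol}\Big(\{\lambda(H+U)>E\}\setminus\bigcup_S\mathcal G_{S,\kappa}\Big)=0. \tag{5.3}$$

*Step 2: a single cluster.* Work on $\mathcal G_{S,\kappa}$. Let $j=|S|$, let $\delta$ be the diameter of the cluster, and let $x$ be its first point. After a gauge transformation that moves the origin to $x$, the phase factors within $S$ are $1+O(\delta^2)$. Then $H+U$ equals $\log(1/\delta)J_S$ plus a uniformly bounded matrix.

By (c), the second eigenvalue is bounded above. Together with (5.3), this proves the last assertion of the lemma. Moreover, a large top eigenvalue forces $\delta$ to be small.

As $\delta\to0$, first-order perturbation theory shows that the modulus of the top eigenvector tends to $u_S$. It also gives, uniformly on $\mathcal G_{S,\kappa}$,

$$\lambda(H+U)=\log\frac{b^{j-1}}{\Delta_S^{2/j}}+U_*+o(1),\qquad U_*=\phi(x)+\sum_{l\notin S}w(x-x_l).$$

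The function $\Delta_S^{2/j}$ is homogeneous of degree $j-1$ in the $2(j-1)$ relative coordinates of the cluster. The condition on ratios of distances defines a cone. Within this cone the set $\{\Delta_S^{2/j}<t\}$ has volume $t^2V_{j,\kappa}$, where $V_{j,\kappa}\uparrow V_j$ as $\kappa\to\infty$. The relative coordinates therefore contribute

$$(1+o(1))\,b^{2j-2}V_{j,\kappa}\,e^{2U_*-2E}.$$

Integrate over $x$ and the points outside $S$ by dominated convergence. For large $E$, different sets $S$ give disjoint contributions, because $S$ consists of the points with a neighbor closer than $1/\kappa$. Summing over $S$, letting $\kappa\to\infty$ and using (5.3) gives (5.1). ∎

*Proof of Theorem 1.* In Lemma 1, let $\phi$ be the part of $W$ due to the points outside $\Lambda=\Lambda_R$. It is independent of the points inside. The function $y\mapsto\sup_{x\in\Lambda}w(x-y)$ is bounded and integrable. So $\phi$ is almost surely continuous on $\Lambda$, and (d) gives $\langle e^{2\max\phi}\rangle\le e^{C\rho}$, with $C$ depending on $R$.

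Conditioning on the number of points inside, we have

$$R^2T(E)\le e^{-\rho R^2}\sum_{k\ge1}\frac{\rho^k}{k!}\Big\langle\int_{\Lambda^k}\operatorname{tr}(H+U-E)_+\Big\rangle. \tag{5.4}$$

Since $U\le\max\phi+k\max w$, the Proposition gives

$$\int_{\Lambda^k}\operatorname{tr}(H+U-E)_+\le C^k\,e^{2\max\phi}\,e^{-2E}. \tag{5.5}$$

This bound is trivially true for $k=1$ as well. Taking $R=1$ we obtain, for later use,

$$T(E)\le e^{C\rho-2E}\qquad\text{for all }\rho,E>0. \tag{5.6}$$

Now let $\rho\le\rho_0$. The term $k=1$ of (5.4) is $O(\rho^2e^{-3E})$, by (d) and the inequality $(\phi-E)_+\le e^{-3E}(e^{3\phi}-1)$.

In the other terms, raise the density outside $\Lambda$ to $\rho_0$. This can only increase the averages, and it makes them independent of $\rho$. By Lemma 3, integrated over the energy, $2e^{2E}$ times the integral over $\Lambda^k$ tends to the right side of (5.1). By (5.5), the limit may be taken inside the average and the sum. The resulting error is $o(\rho^2)$, uniformly for $\rho\le\rho_0$, and hence is $o(F)$.

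The sum over $k-j$ is an exponential series. With Lemma 2 and (d), we find

$$2e^{2E}T(E)\le(1+o(1))\,F\exp\Big[\rho_0\int(e^{2w}-1)\Big].$$

The last factor tends to 1 as $R\to\infty$. The same computation with $U=0$ and $R=1$ gives $2e^{2E}T_1(E)=(1+o(1))F$. Since $T\ge T_1$,

$$T(E)\sim T_1(E)\sim\tfrac12Fe^{-2E}, \tag{5.7}$$

uniformly for $\rho\le\rho_0$. Finally, convexity gives

$$\frac{T(E)-T(E+\epsilon)}\epsilon\le N(E)\le\frac{T(E-\epsilon)-T(E)}\epsilon . \tag{5.8}$$

Let $E\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 2.* For the matrix $H_1$, let $S$ be the set for which $u_S$ is closest to the modulus of the top eigenvector. Apply the proof of Lemma 3 with $U=0$, and sum over $k$ using (4.1). This gives

$$\mathbb P(\lambda(H_1)>E)\sim Fe^{-2E},\qquad\mathbb P\big(\lambda(H_1)>E,\ |S|=j\big)\sim c_je^{-2E}.$$

It also shows that, conditionally on $\lambda(H_1)>E$, the probability of a second eigenvalue above $E$ tends to zero. Under the same conditioning, the diameter of $S$ and the distance from $u_S$ to the modulus of the eigenvector tend to zero in probability.

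Let $H_L'$ be obtained from $H_L$ by deleting the entries between different unit squares. Its $L^2$ blocks are independent and, up to gauge, distributed as $H_1$. The Poisson limit theorem for rare events therefore proves (i) and (ii) for $H'_L$.

By (b), for each fixed $t$,

$$\operatorname{tr}(H_L-E_L-t)_+-\operatorname{tr}(H'_L-E_L-t)_+\ge0 .$$

The mean of this difference is at most $L^2(T-T_1)(E_L+t)$, which tends to zero by (5.7). Let $n(t)$ and $n'(t)$ count the eigenvalues of the two matrices above $E_L+t$. They are integers, and they are bracketed by difference quotients as in (5.8). So for fixed $t$ and $\epsilon>0$,

$$n'(t+\epsilon)\le n(t)\le n'(t-\epsilon)$$

with probability tending to one. Applying this on finite grids of $t$ shows that corresponding top eigenvalues of $H_L$ and $H_L'$ differ by $o(1)$ in probability. This proves (i).

The top eigenvector $v'$ of $H'_L$ lies in one block, so $v'^*H_Lv'=\lambda(H_L')=\lambda(H_L)-o(1)$. By (i), the gap below $\lambda(H_L)$ converges in law to a positive random variable. Hence $|v^*v'|\to1$ in probability, which proves (ii). ∎

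We remark that (2.2) gives $\log F\sim\pi e\,b^2\rho$ for large $\rho$. The number $\pi e$ is the one that Carleson and Chang [18] found as the limiting value of Moser's functional along optimal concentrating sequences in the disc.

## VI. The Instanton Exponent

We now prove Theorem 3. By scaling we take $m=1$, so that $\nu=\rho$ and $E=2\pi\rho\Omega$.

**The action.** Write $\|\psi\|^2=\int(|\nabla\psi|^2+\psi^2)$. Then

$$I(\Omega)=\inf_{\|\psi\|=1}I_\psi(\Omega),\qquad I_\psi(\Omega)=\sup_{\beta\ge0}\Big[\beta\Omega-\int(e^{\beta\psi^2}-1)\Big].$$

The integral is finite for every $\beta$ and every $\psi\in H^1$ [14,15]. By (d), $I_\psi$ is the Cramér rate function for the upper tail of $\rho^{-1}\sum_{x\in X}\psi(x)^2$.

For $\Omega>1$, the maximizing $\beta$ satisfies $\Omega=\int\psi^2e^{\beta\psi^2}$ and equals $I'_\psi(\Omega)$. With $s=\beta\psi^2$,

$$I_\psi=\int(se^s-e^s+1)\ge\tfrac12\int s(e^s-1)\ge\tfrac12(\Omega-1)\,I'_\psi .$$

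So $I(\Omega)/(\Omega-1)^2$ is nonincreasing. Since $I$ is nondecreasing, it is continuous on $(1,\infty)$.

The infimum may be restricted to $C_c^\infty$. Indeed, suppose that normalized functions $\psi_n$ tend to $\psi$ in $H^1$ and almost everywhere. The maximizers $\beta_n$ are bounded, because $\int\psi_n^4$ is bounded below. Fatou's lemma then gives $\limsup I_{\psi_n}\le I_\psi$.

Next take Moser's function $\min(\ell,\log_+(1/|x|))$, whose squared norm is $2\pi\ell+O(1)$, and normalize it. On the disc of radius $e^{-\ell}$ its square is a constant $a\sim\ell/2\pi$. Once $\pi a\ge\Omega$,

$$I(\Omega)\le\sup_{\beta\ge0}\big[\beta\Omega-\pi(\beta a-2\ell)_+\big]+\pi e^{-2\ell}=2\ell\Omega/a+\pi e^{-2\ell}.$$

Letting $\ell\to\infty$ gives

$$I(\Omega)\le4\pi\Omega. \tag{6.1}$$

**The cut-off.** Put $G=K_0(|\cdot|)/2\pi$ and $\mathsf G=H_R/2\pi$. For $M>1$ we use the Pauli–Villars function $G_M(x)=G(x)-G(Mx)$ of Ref. [3]. It satisfies $0\le G_M\le G_M(0)<\infty$. It is the reproducing kernel of $H^2(\mathbb R^2)$ for the norm

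$$\|\psi\|_M^2=\int\frac{d^2p}{(2\pi)^2}\,\frac{(p^2+1)(p^2+M^2)}{M^2-1}\,|\hat\psi(p)|^2 ,$$

and $\|\psi\|_M$ decreases to $\|\psi\|$ as $M\to\infty$.

On the points of $\Lambda_R$, let $P$ be the matrix $G_M(x-y)$, with its diagonal included. Let $Q$ be the matrix $G(M(x-y))$, with zero diagonal. Both have nonnegative entries, and

$$\mathsf G=P+Q-G_M(0),\qquad\lambda(P)=\sup_{\|\psi\|_M\le1}\ \sum_{x\in X\cap\Lambda_R}\psi(x)^2 . \tag{6.2}$$

We will show that for fixed $\Omega>1$,

$$\lim_{\rho\to\infty}\rho^{-1}\log T(2\pi\rho\Omega)=-I(\Omega). \tag{6.3}$$

**Lower bound.** Let $\Omega'>\Omega$, and let $\psi\in C_c^\infty$ with $\|\psi\|=1$. Translate $\psi$ and choose $R$ so that its support lies in $\Lambda_R$. Choose $M$ with $\|\psi\|_M^2<\Omega'/\Omega$. By (a) and (6.2),

$$\lambda(\mathsf G)\ge\|\psi\|_M^{-2}\sum_x\psi(x)^2-G_M(0).$$

For large $\rho$, the event $\sum\psi(x)^2>\rho\Omega'$ therefore implies $\lambda(H_R)>E+1$. By Cramér's theorem its probability is $e^{-\rho I_\psi(\Omega')+o(\rho)}$. Use (2.1), optimize over $\psi$, and let $\Omega'\downarrow\Omega$.

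**Upper bound.** Fix $\epsilon>0$ with $\Omega-3\epsilon>1$. Call an event *negligible* if its probability is at most $e^{-\rho I(\Omega-3\epsilon)+o(\rho)}$. By (6.1), an exponential rate of $4\pi(\Omega-3\epsilon)$ is enough. Each of the following five statements holds outside a negligible event.

*(1) For a large integer $R$, we have $W\le2\pi\epsilon\rho$ on $\Lambda_R$.*

Note that $Rw(x)\le2|x|K_0(|x|)$. On each unit square, $RW$ is thus at most the sum over $X$ of a bounded integrable function that does not depend on $R$. By (d), the statement fails with probability at most $R^2e^{-2\pi\epsilon R\rho+C\rho}$. We fix $R$ from now on.

*(2) For a large constant $C_0$, the box has at most $C_0\rho$ points and the row sums of $\mathsf G$ are at most $C_0\rho$.*

*(3) For each sufficiently large $M$, we have $\lambda(Q)\le(\Omega-2\epsilon)\rho$.*

The bound on the number of points is the Poisson tail estimate. For the rest we use the Mecke formula and (d). The mean number of rows of $Q$ with sum above $a\rho$ is at most

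$$\rho R^2\exp\Big[-\beta a\rho+\rho M^{-2}\!\int(e^{\beta G}-1)\Big].$$

The integral is finite for $\beta<4\pi$. The case $M=1$ gives (2). Taking $\beta$ close to $4\pi$ and $M$ large gives (3).

*(4) For each $M>1$, we have $\lambda(P)\le(\Omega-2\epsilon)\rho$.*

The ball $\|\psi\|_M\le1$ is precompact in $C(\Lambda_R)$. Choose finitely many of its elements whose squares approximate every $\psi^2$ from the ball within $\epsilon/C_0$ on $\Lambda_R$. If (2) holds and (4) fails, one of them has $\sum\psi(x)^2>(\Omega-3\epsilon)\rho$. Since $\|\psi\|\le1$, Chernoff's bound gives this event probability at most $e^{-\rho I(\Omega-3\epsilon)}$.

*(5) For each $\eta>0$ and each sufficiently large $M$, we have $\|Q\mathbf 1\|\le\eta\rho^{3/2}$, where $\mathbf 1$ is the vector of ones.*

Condition on the number of points, which we may assume is at most $C_0\rho$, and reveal the points one at a time. Given the earlier points, $s_i=\sum_{l<i}Q_{il}$ has mean at most $C_0\rho/M^2$. So it exceeds $\rho/M$ with conditional probability at most $C_0/M$. The probability that this happens for more than $\eta'\rho$ indices is at most $2^{C_0\rho}(C_0/M)^{\eta'\rho}$, which is negligible for large $M$. Otherwise, by (2),

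$$\|Q\mathbf 1\|^2\le2C_0\rho\sum_is_i\le2C_0^2\rho^3\,(M^{-1}+\eta').$$

Choose $\eta'$ small and then $M$ large.

Adding (3) and (4) would lose a factor of two. We avoid this by showing that, for a suitable $M$, the matrices $P$ and $Q$ act on different parts of the eigenvector.

Put $\epsilon'=\epsilon/6$, take an integer $n\ge(C_0/\epsilon')^2$, and set $a_1=1$. For $l=1,\dots,n$, choose $M_l$ so that (3) and (5) apply with $\eta=\epsilon'/a_l$. Then put

$$a_{l+1}=a_l+\sqrt{C_0}\,G_{M_l}(0)/\epsilon'.$$

These choices do not depend on $\rho$. Outside a negligible event, (1)–(5) hold for all of $M_1,\dots,M_n$.

Let $v\ge0$ be a unit top eigenvector of $\mathsf G$. For some $l$, the part $v_0$ of $v$ on which $a_l<\sqrt\rho\,v_x\le a_{l+1}$ has norm at most $n^{-1/2}$. Let $v_-$ and $v_+$ be the parts with smaller and larger entries, and take $M=M_l$. The entries of $v_+$ sum to at most $\sqrt\rho/a_{l+1}$. Hence

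$$\|\mathsf Gv_0\|\le\epsilon'\rho,\qquad\|Qv_-\|\le\frac{a_l}{\sqrt\rho}\|Q\mathbf 1\|\le\epsilon'\rho,\qquad\|Pv_+\|\le\sqrt{C_0\rho}\;G_M(0)\frac{\sqrt\rho}{a_{l+1}}\le\epsilon'\rho .$$

Since $\|v_-\|^2+\|v_+\|^2\le1$, Eq. (6.2) together with (3) and (4) gives

$$\lambda(\mathsf G)\le v_-^TPv_-+v_+^TQv_++6\epsilon'\rho\le(\Omega-\epsilon)\rho .$$

With (1), this shows that $\operatorname{tr}(H_R+W-E)_+$ vanishes outside a negligible event. It is always at most $\sum|H_{xy}|+\sum W(x)$, with the sums taken over the box. Every moment of this bound grows at most polynomially in $\rho$. Lemma 1 and Hölder's inequality now give

$$\limsup_{\rho\to\infty}\rho^{-1}\log T(2\pi\rho\Omega)\le-I(\Omega-3\epsilon).$$

Letting $\epsilon\to0$ proves (6.3).

**End of the proof.** Comparing (6.3) with (5.6) gives $I(\Omega)\ge4\pi\Omega-C$. Since $I/(\Omega-1)^2$ is nonincreasing, $I$ is positive on all of $(1,\infty)$.

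By convexity, $N(E)\le T(E-1)$, and $E'N(E)\ge T(E)-T(E')$ for $E'>E$. Taking $E'$ to be a large multiple of $\rho$, we see that (6.3) holds with $N$ in place of $T$.

For the uniformity, consider a sequence with $E\to\infty$, $\nu\ge\nu_0$ and $\Omega\ge\Omega_0$. We may assume that $\Omega$ has a limit in $[\Omega_0,\infty]$. If the limit is finite, then $\rho\to\infty$. The claim then follows from (6.3), the monotonicity of $N$ and the continuity of $I$.

If the limit is infinite, then $\rho=o(E)$ and $\nu I(\Omega)\sim2E$. The upper bound follows from (5.6). By eigenvalue interlacing, $N$ is nondecreasing in $\rho$. So the lower bound follows from Theorem 1 at density $\nu_0$. ∎

This accounts for the discrepancy noted in Ref. [3]. For a bounded kernel, a larger eigenvalue requires more points, which produces the exponent $E\log E$. In the plane it is cheaper to shrink the cluster. The instanton action reflects this, since it equals $2E+O(\nu)$, and it is correct with no subtraction beyond $f(0)$.

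In three dimensions the tail is not exponential at all. For the kernel $e^{-|x|}/|x|$ with zero diagonal, a unit cube containing two points gives $T(E)\ge cE^{-2}$ through the analogue of (2.1). This is in line with Ref. [10].

## VII. Magnetic Field

Ref. [3] proposes two magnetic versions of model I, and Theorems 1 and 2 cover both.

In the first, the hopping amplitude is multiplied by the phase along the straight segment between the two points. This is (1.1). For any $g$ satisfying (1.2), neither the leading tail nor the limiting law of the cluster size depends on $B$.

In the second, the kernel is the Green's function of $-(\nabla-iA)^2+m^2$. For $B>0$, $2\pi$ times this function has the form (1.1), up to complex conjugation, with

$$g(x)=\tfrac12\,\Gamma(a)\,e^{-B|x|^2/4}\,\mathrm U\big(a,1,B|x|^2/2\big),\qquad a=\frac12+\frac{m^2}{2B}.$$

Here $\mathrm U$ is the confluent hypergeometric function of the second kind. As $z\to0$,

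$$\Gamma(a)\,\mathrm U(a,1,z)=-\log z-\Gamma'(a)/\Gamma(a)-2\gamma+o(1).$$

So (1.2) holds with

$$b^2=\frac2B\exp\Big[-2\gamma-\frac{\Gamma'(a)}{\Gamma(a)}\Big]. \tag{7.1}$$

With the diagonal removed, the tail of the second model is therefore given by (1.4) and (7.1), for every fixed density and field. The exponent $2E$ does not depend on the field. As $B\to0$, Eq. (7.1) reduces to the value of $b$ in (1.3).
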